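# Algebraic Connectivity of Random Geometric Graphs down to the Connectivity Threshold: Limit Laws and Optimal Transmit Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algebraic connectivity of a network of $N$ nodes placed uniformly at random in a box of dimension at least two. We find its limit law, on the largest component, for every deterministic mean degree between a constant multiple of $\log N$ and $o(N)$. This range includes the connectivity threshold. The relative fluctuation has order $N^{-1/2}$ and is determined by a few Fourier coefficients of the node positions, whatever the transmit power. The limit is Gaussian if the box has a single longest side, and is the smallest eigenvalue of a Gaussian matrix otherwise. We then solve asymptotically the power optimization problem of Di Lorenzo and Barbarossa, for a square deployment under their collision model with $M=o(N)$ channels. The optimal mean degree is asymptotic to $\max\{2M,\log N\}$. If $2M/\log N\to\rho$, the smallest power that connects the network is exactly optimal with probability tending to $\max\{1-\rho,0\}$.

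## I. Introduction

In an ad-hoc wireless network, the transmit power decides which nodes can hear each other. The resulting graph sets the speed of consensus and gossip algorithms through its *algebraic connectivity*, the second smallest eigenvalue $\lambda_2$ of its Laplacian [1], [2]. More power adds links, but on a shared medium it also adds collisions. Di Lorenzo and Barbarossa [3] studied this trade-off for a random geometric graph (RGG) with a random medium access control (MAC) protocol. They observed numerically that the connectivity of the expected graph looks unimodal in the power for large networks, and they searched for its maximum by stochastic approximation. Their work leaves open where the maximum lies, in what sense the curve is unimodal, and how much it varies between deployments.

Several lines of work bear on these questions. A network in a square becomes connected at mean degree $\log N+O(1)$ [4], [5]. The degree that maximizes throughput under random access was studied in [6], and the order of magnitude of the spectral gap under interference in [7]. In [8], [9], the Laplacian eigenvalues are shown to converge to those of a continuum operator when the degree grows sufficiently faster than $\log N$. The work in [10] uses homogenization to obtain convergence rates for the Dirichlet spectrum of percolation clusters, even at large constant degree. For fluctuations, the closest result is [11], a central limit theorem for graph Laplacian eigenvalues on manifolds in a regime where the degree grows as a power of $N$. Central limit theorems are also known for linear eigenvalue statistics of RGGs [12] and for eigenvalues of uniformly elliptic random operators [13].

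To our knowledge, no limit law for $\lambda_2$ is known at logarithmic degree. This is where a network with few channels should operate. It is also where the graph has empty regions and weakly attached clusters, so that its Laplacian does not approximate a differential operator pointwise.

The contributions of this paper, all for uniform deployments, are the following:

1. The limit law of the algebraic connectivity, and the limit of the Fiedler vector, for the largest component in a box, at all degrees from order $\log N$ to $o(N)$.
2. A law for the increments of the connectivity when the degree changes by a constant.
3. The optimal power in the model of [3] on a square, with a transition at $M\sim\frac12\log N$ channels and the limiting probability that the connectivity threshold itself is optimal.

The main tool is an $L^p$ bound on discrete gradients that tolerates the empty regions. It adapts the perturbation argument of Meyers [14] and the coarse-graining used in quantitative homogenization [15]. The idea of combining such a bound with a variance inequality comes from [16], [17]. The last contribution uses the identity behind the ballot theorem [18].

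Section II states the limit laws. Section III applies them to connectivity control, and Section IV to the MAC problem. Section V concludes. The theorems are proved in the appendices.

## II. Algebraic Connectivity of Random Geometric Graphs

### A. Network Model

Let $\Omega=\prod_{b=1}^D[0,\ell_b]$ have unit volume, with $D\ge2$. Let $\ell_1=\dots=\ell_q=\ell$ be its longest sides. The positions $X_1,\dots,X_N$ are independent and uniform in $\Omega$. Two nodes are neighbors, written $i\sim j$, if $|X_i-X_j|\le r$. We parametrize the graph by the nominal mean degree
$$d=N|B_1|r^D,$$
where $|B_1|$ is the volume of the unit ball. In the planar free-space model of [3], $d$ is proportional to the transmit power.

Let $L(d)$ be the Laplacian, and let $d_c$ be the smallest $d$ at which the graph is connected. We write $\lambda(d)$ for the algebraic connectivity of the largest component $V$. Thus $\lambda(d)=\lambda_2(L(d))$ for $d\ge d_c$.

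The first positive Neumann eigenvalue of $\Omega$, and its orthonormal eigenfunctions $\varphi=(\varphi_1,\dots,\varphi_q)$, are
$$\mu=\pi^2/\ell^2,\qquad \varphi_b(x)=\sqrt2\cos(\pi x_b/\ell).$$
We also set $\kappa=dr^2/(2D+4)$.

*Assumption A.1 (Degree range):* $c_0\log N\le d\le\bar d_N$, where $c_0>0$ is any constant and $\bar d_N=o(N)$.

### B. Limit Laws

*Theorem 1:* Fix $s>0$. With probability tending to one, uniformly over $d,d'$ satisfying Assumption A.1,
$$\lambda(d)=(1+o(1))\,\kappa\mu, \tag{1}$$
$$\log\frac{\lambda(d')}{\lambda(d)}=\Big(1+\frac2D+o(1)\Big)\log\frac{d'}{d}\qquad\text{if } d\ge d_c,\ d'\ge d+s. \tag{2}$$

**Proof.** See Appendix D. ∎

Formula (1) is what [8]–[10] lead one to expect. Formula (2) is finer: for $d'=d+s$, it resolves a relative change of order $1/d$.

To describe the fluctuations, define the symmetric $q\times q$ matrix $Z_N$ by
$$(Z_N)_{bb}=-\frac3{\sqrt N}\sum_{i=1}^N\cos\frac{2\pi X_{i,b}}{\ell},\qquad (Z_N)_{bc}=-\frac1{\sqrt N}\sum_{i=1}^N\varphi_b(X_i)\varphi_c(X_i)\quad(b\ne c).$$
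By the classical central limit theorem, $Z_N$ converges in law to a symmetric matrix $Z$ with independent centered Gaussian entries on and above the diagonal. Their variance is $9/2$ on the diagonal and $1$ off it. We can now state the main theorem.

*Theorem 2:* Let $d=d_N$ be any deterministic sequence satisfying Assumption A.1. There are deterministic numbers $m_N(d)=(1+o(1))\kappa\mu$ such that
$$\sqrt N\Big(\frac{\lambda(d)}{m_N(d)}-1\Big)-\lambda_{\min}(Z_N)\to0\quad\text{in probability}. \tag{3}$$
Moreover, let $u$ be a Fiedler vector of $V$ with $\sum_iu_i^2=N$, and let $a_N$ be a unit eigenvector for $\lambda_{\min}(Z_N)$. For a suitable sign of $a_N$,
$$\max_{i\in V}|u_i-a_N\cdot\varphi(X_i)|\to0\quad\text{in probability}. \tag{4}$$

**Proof.** See Appendix E. ∎

If $q=1$, the limit of $\sqrt N(\lambda/m_N-1)$ is $\mathcal N(0,9/2)$. For a square it is
$$\tfrac32G_0-\sqrt{\tfrac94G_1^2+G_2^2},$$
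where $G_0,G_1,G_2$ are independent standard Gaussians.

*Remark 1:* The matrix $Z_N$ does not depend on $d$. A deployment therefore has the same relative deviation, to leading order, at any finite set of prescribed powers. Its Fiedler vector also has the same orientation at all of them. The centering $m_N(d)$ is constructed in the proof, and we identify it explicitly only to first order.

## III. Connectivity Control

In this section and the next, $\Omega$ is the unit square, so that $\kappa\mu=\pi d^2/(8N)$. The controller of [3] adjusts the power to reach a target connectivity. The smallest positive value available to it is the following.

*Corollary 1:* There are deterministic numbers $\hat m_N\sim\pi\log^2N/(8N)$ such that
$$\frac{\log N}2\Big(\frac{\lambda(d_c)}{\hat m_N}-1\Big)$$
converges in law to the standard Gumbel distribution.

**Proof.** Let $t=\log N+\alpha_N$, with $\alpha_N\to\infty$ slowly enough. By (2) and Fact 3 of Appendix A,
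$$\log\lambda(d_c)=\log\lambda(t)+\frac{2(d_c-t)+o_P(1)}{\log N}.$$
By (3), $\log\lambda(t)=\log m_N(t)+O_P(N^{-1/2})$. Take $\hat m_N=m_N(t)e^{-2\alpha_N/\log N}$ and use Fact 3 again. ∎

Suppose that each link works with a fixed probability $p_c$. The connectivity of the expected graph then jumps from zero to about $p_c\pi\log^2N/(8N)$, and targets in between cannot be reached. By (1), a target $\lambda^*=o(N)$ that exceeds this value by a constant factor is met, with vanishing relative error, by $d=(8N\lambda^*/(\pi p_c))^{1/2}$.

## IV. Optimal Transmit Power with a Random MAC

We adopt the collision model of [3]. Each node selects one of $M\ge2$ channels at random, and a link succeeds with probability $(1-1/M)^d$, computed from the nominal degree. The algebraic connectivity of the expected graph is
$$\bar\lambda(d)=e^{-\beta d}\lambda_2(L(d)),\qquad \beta=-\log(1-1/M).$$
Note that $M-1\le1/\beta\le M$.

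*Theorem 3:* Let $\Omega$ be the unit square, let $2\le M=o(N)$, and put $d^\circ=\max\{2/\beta,d_c\}$.

(i) Every maximizer $d^*$ of $\bar\lambda$ on $(0,\infty)$ satisfies $d^*/d^\circ\to1$ in probability, and
$$\max_d\bar\lambda(d)=(1+o_P(1))\,\frac{\pi(d^\circ)^2}{8N}\,e^{-\beta d^\circ}. \tag{5}$$

(ii) If $2M/\log N\to\rho\in[0,\infty]$, then
$$\mathbb P\big(d_c\text{ maximizes }\bar\lambda\big)\to\max\{1-\rho,0\}. \tag{6}$$

**Proof.** See Appendix F. ∎

For $\rho>1$, each node should have about $2M$ neighbors. Links then succeed with probability about $e^{-2}$, and the best connectivity is asymptotic to $\pi M^2/(2e^2N)$. For fixed $M$, with probability tending to one, the nodes should use exactly the smallest power that connects them. The best connectivity then has order $N^{-1-\beta}\log^2N$, so collisions cost a power of $N$.

*Remark 2 (Unimodality):* Between the arrivals of new links, $\bar\lambda$ strictly decreases on $[d_c,\infty)$. By (2), with probability tending to one, every interval of length $s$ in $[d_c,\bar d_N]$ contains an upward jump, and hence a local maximum. So the curve is not literally unimodal. However, (2) also gives
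$$\log\frac{\bar\lambda(d+s)}{\bar\lambda(d)}=s\Big(\frac{2+o(1)}d-\beta\Big)$$
in that range. Differences of any fixed width therefore point toward $d^\circ$, outside a vanishing relative neighborhood of $2/\beta$. In this sense the unimodality observed in [3] holds.

*Numerical example:* The setting of [3] has $400$ nodes on $10^4\ \mathrm m^2$ and a reception threshold of $0.01$ mW. For $M=15$, the formulas give $d^\circ\approx29$, a transmit power of about $2.3$ mW, and a connectivity of about $0.11$. These are evaluations of the asymptotic expressions, not simulation results.

## V. Conclusions

For uniform deployments in a box, we have found the limit law of the algebraic connectivity down to the connectivity threshold. On a square, the optimal power in the model of [3] is set by that threshold when there are fewer than about $\frac12\log N$ channels, and by the number of channels otherwise. Nonuniform deployments, and collision probabilities that depend on the actual degrees, are not covered here.

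## Appendix A: Known Results

Besides the Chernoff, Poincaré and Sobolev inequalities, we use three facts.

*Fact 1 (Efron–Stein inequality [19]):* Let $W$ be a square integrable function of independent variables, and let $W_i$ be any function that does not depend on the $i$-th variable. Then $\operatorname{Var}W\le\sum_i\mathbb E(W-W_i)^2$.

*Fact 2 (Calderón–Zygmund inequality [20]):* On a flat torus, the orthogonal projection of vector fields onto gradients is bounded on $L^p$ for $1<p<\infty$. Hence, with $1/p+1/p'=1$,
$$\|\nabla v\|_p\le C_p\sup\Big\{\int\nabla v\cdot\nabla\phi:\ \phi\text{ smooth},\ \int\phi=0,\ \|\nabla\phi\|_{p'}\le1\Big\}.$$

*Fact 3 (Penrose [4]):* In the unit square, $d_c-\log N$ converges in law to the standard Gumbel distribution. With probability tending to one, $d_c$ is the smallest $d$ at which no node is isolated. For fixed $\alpha$, the expected number of isolated nodes at $d=\log N-\alpha$ tends to $e^\alpha$.

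## Appendix B: Regular Configurations

### 1) Cells and holes

Bisect all sides of $\Omega$ repeatedly until the resulting boxes, called *cells*, have diameter in $(r/4,r/2]$. Nodes in equal or touching cells are neighbors. For a cell $Q$, put $n=N|Q|$, which is comparable to $d$. A cell is *sparse* if it holds fewer than $n/2$ nodes.

For $\varepsilon\in\{1/2,1/4,\dots\}$, *subcells* and *blocks* are the boxes of the same subdivision whose sides are $\varepsilon$ and $K_\varepsilon$ times those of a cell. Here $K_\varepsilon\ge1/\varepsilon$ is a power of two. Write $\#A$ for the number of nodes in $A$. A configuration of $N$ or $N-1$ nodes, always normalized with $N$, is *regular* if the following hold.

- **(R1)** Every cell holds at most $C_0n$ nodes.
- **(R2)** Every ball of radius $N^{c_1}\operatorname{diam}Q$ meets at most $C_0$ sparse cells. There are no sparse cells if $n>C_0\log N$.
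- **(R3)** For every $\varepsilon\ge\varepsilon_N$ and every block $B$, its subcells $\sigma$ satisfy $\sum_{\sigma\subset B}\big|\#\sigma/N-|\sigma|\big|\le\varepsilon|B|$.

*Lemma 1:* One can choose $C_0$, $c_1\in(0,1/D)$, $K_\varepsilon$ and $\varepsilon_N\to0$ so that, with probability $1-O(N^{-5})$, the configuration and all its one-node deletions are regular for every $d$ in Assumption A.1.

**Proof.** There are $O(\log N)$ cell sizes, and $n\ge c\log N$. Chernoff's bound gives (R1) and the last part of (R2).

Any $k$ given cells are all sparse with probability at most $N^{-ck}$, by Chernoff's bound for their total count. At most $CN(CN^{c_1D})^k$ sets of $k$ cells meet a common ball as in (R2). Choose $c_1$ small and then $C_0$ large.

If (R3) fails, some union $A$ of subcells of $B$ has $|\#A-N|A||>\varepsilon N|B|/2$. This has probability at most $2^{1+(K_\varepsilon/\varepsilon)^D}\exp(-c\varepsilon^2K_\varepsilon^Dn)$. Choose $K_\varepsilon$ large. Then let $\varepsilon_N\to0$ so slowly that the prefactor is at most $N$ and the block diameters tend to zero. A union bound finishes the proof. ∎

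The rest of Appendices B and C is deterministic and concerns an arbitrary sequence of regular configurations. A quantity that tends to zero along every such sequence does so uniformly. Constants $C$ do not depend on $N$ or $d$.

Start with the sparse cells. While two boxes lie within distance $10r$, replace them by the smallest box containing both. A box formed from $k$ cells has sides at most $11kr$. The first box formed from more than $C_0$ cells would come from at most $2C_0$ cells, contradicting (R2). The final boxes, called *holes*, therefore have diameter at most $Cr$ and are more than $10r$ apart.

Since $D\ge2$, the cells touching a hole from outside form a connected set. Any chain of touching cells can thus be rerouted around each hole with a bounded number of extra steps. It follows that all nodes outside the holes lie in one component.

Let $\Theta$ be the union of the cells within $3r$ of a hole. Put $w=d^2$ on $\Theta$ and $w=1$ elsewhere. By (R2),
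$$|\Theta|\le CN^{-c_1D},\qquad w\le C\log^2N,\qquad r\max w\to0. \tag{7}$$
In particular, the component just found is $V$, and $|V|/N\to1$.

### 2) From the graph to the continuum

For functions on $V$, define
$$\langle u,v\rangle=\frac1N\sum_{i\in V}u_iv_i,\qquad \mathcal E(u,v)=\frac{u^TLv}{\kappa N}.$$
Write $\|u\|^2=\langle u,u\rangle$, $\mathcal E(u)=\mathcal E(u,u)$ and $\Lambda=\lambda(d)/\kappa$. For $x$ in a cell $Q$, set
$$[u](x)^2=\frac1n\sum_{i\in V\cap Q}u_i^2,\qquad g_u(x)^2=\frac1{2\kappa n}\sum_{i\in V\cap Q}\sum_{j\sim i}(u_i-u_j)^2.$$
Then $\|[u]\|_2=\|u\|$ and $\|g_u\|_2^2=\mathcal E(u)$, where $\|\cdot\|_p$ is the norm of $L^p(\Omega)$.

We extend functions on $\Omega$ by even reflection to the torus with sides $2\ell_b$. A *test function* is a smooth function on this torus with the same symmetry. Test functions are dense in $H^1(\Omega)$.

Let $h^*(x)$ be the supremum of $|h|$ within distance $Cr$ of the cell of $x$. This constant may increase from line to line. If $h$ is constant on cells, then $\|h^*\|_p\le C\|h\|_p$.

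On a cell outside the holes, let $\bar u$ be the average of $u$ over its nodes. On a hole, give $\bar u$ its value on one touching cell. Put $\tilde u=\eta_r*\bar u$, where $\eta_r$ is a smooth radial mollifier supported in a ball of radius $r$. We claim that
$$|\nabla\tilde u|\le Cg_u^*,\qquad [u-\tilde u]\le Crwg_u^*,\qquad \|\tilde u\|_2\le C\|u\|, \tag{8}$$
$$|u_i-\tilde u(X_i)|\le Crd^2g_u^*(X_i)\quad\text{for } i\in V\text{ in a hole}. \tag{9}$$

Indeed, take equal or touching cells $Q,Q'$ outside the holes. The average of $(u_i-u_j)^2$ over $i\in Q$, $j\in Q'$ is at most $8\kappa g_u^2/n\le Cr^2g_u^2$. This bounds the variance within $Q$ and the squared difference of the two cell averages. Rerouting around holes gives $|\bar u(x)-\bar u(x')|\le Crg_u^*(x)$ for $|x-x'|\le2r$. Hence $|\nabla\tilde u|\le Cg_u^*$ and $|\tilde u-\bar u|\le Crg_u^*$.

A node of $V$ in a hole reaches a cell outside the holes along at most $Cd$ edges. Each edge changes $u$ by at most $Cdrg_u^*$. This proves (9) and completes the second bound in (8). The third follows from Jensen's inequality.

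For $x$ in a cell $Q$, define the *defect*
$$\delta(x)=\varepsilon+r^{-D}\!\!\sum_{\operatorname{dist}(\sigma,Q)\le3r}\!\Big|\frac{\#\sigma}N-|\sigma|\Big|+\mathbf 1\{\operatorname{dist}(Q,\partial\Omega)\le r\}+d^2\mathbf 1_\Theta(x).$$
The second term is bounded, by (R1). Except in Lemma 4, we take $\varepsilon=\varepsilon_N$. Then (R3) and (7) give $\|\delta\|_p\to0$ for every $p<\infty$.

If $|F|+r|\nabla F|\le1$ on $B(x,2r)$, then
$$\Big|\frac1N\sum_{|X_j-x|\le r}F(X_j)-\int_{B(x,r)}F\Big|\le Cr^D\delta(x). \tag{10}$$
To see this, compare the two measures on each subcell. The function $F$ oscillates by $O(\varepsilon)$ on a subcell, and the subcells meeting the sphere have total volume $O(\varepsilon r^D)$. Near $\partial\Omega$, use (R1). The same bound holds with the cell of $x$ in place of the ball, and with the sum restricted to $V$.

*Lemma 2:* For every $u$, every test function $\phi$ and every $\varepsilon\ge\varepsilon_N$,
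$$\Big|\mathcal E(u,\phi)-\int_\Omega\nabla\tilde u\cdot\nabla\phi\Big|\le C\int_\Omega g_u^*\big(\delta|\nabla\phi|^*+r|\nabla^2\phi|^*\big), \tag{11}$$
with $C$ independent of $\varepsilon$.

**Proof.** By (R1), (10) and Taylor's formula,
$$|(L\phi)_i|\le Cdr\min\big\{|\nabla\phi|^*,\ \delta|\nabla\phi|^*+r|\nabla^2\phi|^*\big\}(X_i). \tag{12}$$
Together with (8) and $w\le\delta$ on $\Theta$, this bounds $|\mathcal E(u-\tilde u,\phi)|$ by the right side of (11).

Next, let
$$F(x)=\frac N{2\kappa}\int_{|\xi|\le r}\big(\tilde u(x+\xi)-\tilde u(x)\big)\big(\phi(x+\xi)-\phi(x)\big)\,d\xi .$$
It satisfies $|F|+r|\nabla F|\le Cg_u^*|\nabla\phi|^*$. Apply (10) to the sum over the neighbors of each node, and then to the sum over each cell. This gives
$$\Big|\mathcal E(\tilde u,\phi)-\int_\Omega F\Big|\le C\int_\Omega\delta g_u^*|\nabla\phi|^*.$$
Finally, write the first difference in $F$ as $\int_0^1\xi\cdot\nabla\tilde u(x+t\xi)\,dt$, and the second as $\xi\cdot\nabla\phi(x+t\xi)+O(r^2|\nabla^2\phi|^*)$. Integrate over the torus and translate $x$. Since $\frac N{2\kappa}\int_{|\xi|\le r}\xi\xi^Td\xi=I$, we obtain (11). ∎

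*Lemma 3:* Suppose $\mathcal E(u)+\|u\|^2$ is bounded. Along a subsequence there is $U\in H^1(\Omega)$ such that, for all test functions $\phi$,
$$\|u-\phi\|\to\|U-\phi\|_2,\qquad \mathcal E(u,\phi)\to\int\nabla U\cdot\nabla\phi,\qquad \liminf\mathcal E(u)\ge\|\nabla U\|_2^2.$$
Also $\mathcal E(\phi)\to\|\nabla\phi\|_2^2$. Consequently $\Lambda\to\mu$, and every Fiedler vector with $\|u\|=1$ satisfies
$$\mathcal E(u-\hat a\cdot\varphi)+\|u-\hat a\cdot\varphi\|^2\to0,\qquad |\hat a|\to1,\qquad\text{where }\hat a_b=\langle u,\varphi_b\rangle. \tag{13}$$

**Proof.** By (8), a subsequence of $\tilde u$ converges to some $U$, weakly in $H^1$ and strongly in $L^2$. For each test function $\phi'$, (7) and (8) give $\|u-\phi'\|\le C\|\tilde u-\phi'\|_2+o(1)$. By (10), $\|\phi'-\phi\|\to\|\phi'-\phi\|_2$. Letting $\phi'$ approach $U$ proves the first limit.

The second limit follows from (11). The computation in Lemma 2, with $\phi$ in place of $\tilde u$, gives the limit of $\mathcal E(\phi)$. The lower bound then follows from $\mathcal E(u)\ge2\mathcal E(u,\phi)-\mathcal E(\phi)$.

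Testing with $\varphi_1$ minus its average gives $\limsup\Lambda\le\mu$. Any limit $U$ of normalized Fiedler vectors thus has mean zero, norm one and energy at most $\mu$. Hence $U=a\cdot\varphi$ with $|a|=1$, and $\Lambda\to\mu$. Expanding the squares gives (13). ∎

## Appendix C: Gradient Estimates

*Lemma 4:* Suppose $\|u\|\le C$ and $Lu=\kappa f$ on $V$, where $|f_i|\le C(1+|u_i|)$. Then $\|g_u\|_p$ is bounded for every $p<\infty$.

**Proof.** Let $p\ge2$ and $g=g_u$. Let $A_Sh(x)$ be the root mean square of $h$ on $B(x,S)$. By Young's inequality, for $r\le R\le S$,
$$\|A_Rh\|_p\le\|h\|_p,\qquad \|A_Sh\|_p\le C\|A_Rh\|_p,\qquad \|A_Sg^*\|_p\le C\|A_Sg\|_p.$$
Pointwise, $A_Rh\le(S/R)^{D/2}A_Sh$ and $g\le C(S/r)^{D/2}A_Sg$.

We will fix a large constant $T$ and then a small constant $\varepsilon$. Up to (16), the constants $C$ depend on neither. Take $R\ge K_\varepsilon r$ with $R\to0$, and put
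$$S=TR,\qquad v=\eta_R*\tilde u,\qquad Y=\|A_Sg\|_p.$$

*Step 1: the smoothed gradient.* Let $\phi_0$ be a test function of mean zero. Apply (11) to $\phi=\eta_R*\phi_0$. Both $|\nabla\phi|^*$ and $R|\nabla^2\phi|^*$ are at most $C$ times the average of $|\nabla\phi_0|$ on a ball of radius $2R$. Since $r/R\le\varepsilon\le\delta$ and $\mathcal E(u,\phi)=\langle f,\phi\rangle$,
$$\Big|\int\nabla v\cdot\nabla\phi_0\Big|\le C\int(A_{2R}\delta)(A_{2R}g^*)|\nabla\phi_0|+C\int(A_{2R}[f])\,|\phi_0|.$$
By symmetry, test functions suffice in Fact 2. With Poincaré's inequality, it gives
$$\|\nabla v\|_p\le C\|(A_{2R}\delta)(A_{2R}g^*)\|_p+C\|A_{2R}[f]\|_p.$$
By (R3), $A_{2R}\delta\le C\sqrt\varepsilon+d^2A_{2R}\mathbf 1_\Theta$. By (8), $[f]\le C(1+|\tilde u|+rwg^*)$ and $A_{2R}(\tilde u-v)\le CRA_{3R}g^*$. Hence
$$\|A_{2R}[f]\|_p\le C+C\|v\|_p+o(1)Y.$$
For every $\theta>0$ we have $\|v\|_p\le\theta\|\nabla v\|_p+C_\theta\|v\|_2$, and $\|v\|_2\le C$. Absorbing the term with $\theta$, we get
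$$\|\nabla v\|_p+\|A_{2R}[f]\|_p\le C+\big(CT^{D/2}\sqrt\varepsilon+o(1)\big)Y+Cd^2\|(A_{2R}\mathbf 1_\Theta)(A_{2R}g^*)\|_p. \tag{14}$$

*Step 2: the local energy.* Fix $x\in\Omega$, and let $y=u-c$, where $c$ is the average of $v$ on $B(x,5S)$. Let $\chi$ be a $(1/S)$-Lipschitz cutoff equal to one on $B(x,2S)$ and zero outside $B(x,3S)$. Sum over all edges the identity
$$(\chi_iy_i-\chi_jy_j)^2=(y_i-y_j)(\chi_i^2y_i-\chi_j^2y_j)+(\chi_i-\chi_j)^2y_iy_j.$$
The first term on the right contributes $\langle f,\chi^2y\rangle$ to $\mathcal E(\chi y)$. Since all degrees are at most $Cd$, the second contributes at most $CS^{D-2}(A_{5S}[y])^2$. Therefore, at $x$,
$$A_Sg\le CS^{-1}A_{5S}[y]+CSA_{5S}[f].$$
By (8), $[y]\le C(|v-c|+|\tilde u-v|+rwg^*)$. Poincaré's inequality now yields
$$A_Sg\le CA_{5S}|\nabla v|+\frac CTA_{6S}g^*+\frac{Cr}SA_{5S}(wg^*)+CA_{5S}[f]. \tag{15}$$
Taking $L^p$ norms in (15) and using (14),
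$$Y\le C+C\big(T^{-1}+T^{D/2}\sqrt\varepsilon+o(1)\big)Y+CY_\Theta, \tag{16}$$
where
$$Y_\Theta=d^2\|(A_{2R}\mathbf 1_\Theta)(A_{2R}g^*)\|_p+\frac{d^2r}S\|A_{5S}(\mathbf 1_\Theta g^*)\|_p.$$
Fix $T$, and then $\varepsilon$, so that the coefficient of $Y$ on the right is eventually below $1/2$. Then $Y\le C+CY_\Theta$.

*Step 3: the holes.* If there are no holes, the choice $R=K_\varepsilon r$ proves the lemma. Otherwise $d\le C\log N$, and we use the last inequality twice.

First take $R=r\log^3N$. By (R2), $A_{2R}\mathbf 1_\Theta\le C(r/R)^{D/2}\le C\log^{-3}N$. Thus $Y_\Theta=o(1)Y$, so $Y\le C$. This gives $\|g\|_p\le C(\log N)^{3D/2}$ for every $p<\infty$.

Now take $R=K_\varepsilon r$. Hölder's inequality, (7) and the bound just proved give
$$Y_\Theta\le Cd^2|\Theta|^{1/(2p)}\|g\|_{2p}\to0.$$
Hence $Y\le C$. Since $S/r$ is now constant, $\|g\|_p\le C$. ∎

*Lemma 5:* In the setting of Lemma 4, suppose that $y=u-a\cdot\varphi$ satisfies $\mathcal E(y)+\|y\|^2\to0$, with $a$ bounded. Then $\max_V|y_i|\to0$. Moreover, for each fixed $C_1$ there is a function $\omega$, constant on cells, such that $\|\omega\|_p\to0$ for all $p<\infty$ and
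$$|y_i-y_j|\le r\omega(x)\quad\text{for all } x\in\Omega\text{ and } i,j\in V\cap B(x,C_1r). \tag{17}$$

**Proof.** We have $g_y\le g_u+C$ and $\|g_y\|_2\to0$. By Lemma 4 and interpolation, $\|g_y\|_p\to0$ for all $p<\infty$. By (8) and Sobolev embedding, $\tilde y\to0$ uniformly.

A node $i$ outside the holes has degree at least $cd$. By the equation for $u$ and (12), $y_i$ differs from the average of $y$ over its neighbors by at most $Cr\delta+Cr^2(1+|y_i|)$. By (8), that average differs from $\tilde y(X_i)$ by at most $Crw^*g_y^*$. Absorb the term $Cr^2|y_i|$, and use (9) inside the holes. For all $i\in V$ we obtain
$$|y_i-\tilde y(X_i)|\le Cr\,(w^*g_y^*+\delta+r)(X_i).$$
So (17) holds with $\omega=C(w^*g_y^*+\delta^*+r)$, which tends to zero in each $L^p$ by (7) and Hölder's inequality. Finally, $r\max\omega\le Cr^{1-D/p}\|\omega\|_p\to0$ for $p>D$. This gives $\max|y_i|\to0$. ∎

## Appendix D: Proof of Theorem 1

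Lemmas 1 and 3 give (1). For (2), fix a small $s_1>0$ and cover the degree range by $o(N)$ windows of length $s_1$, enlarging the range slightly if needed.

For one window, let $E$ be the set of edges that appear in it, and let $\nu_i$ be the number of these edges at node $i$. Consider the statistics
$$\sum_i\nu_i^2,\qquad r^{-2}\sum_{ij\in E}\big(\varphi_b(X_i)-\varphi_b(X_j)\big)\big(\varphi_c(X_i)-\varphi_c(X_j)\big). \tag{18}$$
Each $\nu_i$ is dominated by a binomial variable of mean $s_1$, so the first statistic has mean $O(N)$. By Taylor's formula, the second has mean $\frac{Ns_1\mu}{2D}(\mathbf 1_{b=c}+o(1))$.

Deleting node $i$ changes them by at most $\nu_i^2+2\sum_{j:ij\in E}\nu_j$ and $C\nu_i$, respectively. By exchangeability, these changes have second moments at most $C\,\mathbb E\nu_1^4\le C$. Fact 1 bounds both variances by $CN$.

By Chebyshev's inequality and a union bound, with probability tending to one, the statistics (18) are within $o(N)$ of their means in all windows. On this event $\nu_i\le C\sqrt N$. So the bound $\sum_i\nu_i^2\le CN$ and the asymptotics of the second statistic survive the deletion of any one node.

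Let $u$ be a Fiedler vector with $\|u\|=1$ at any point of the window where the graph is connected. By (13), Lemma 5 applies to $y=u-\hat a\cdot\varphi$. By Cauchy–Schwarz and (R1),
$$\sum_{ij\in E}(y_i-y_j)^2\le r^2\sum_i\nu_i\,\omega(X_i)^2\le CNr^2\|\omega\|_4^2=o(Nr^2).$$
Therefore
$$\frac1N\sum_{ij\in E}(u_i-u_j)^2=(1+o(1))\frac{s_1r^2\mu}{2D}=\Big(1+\frac2D+o(1)\Big)\frac{s_1}d\,\lambda(d). \tag{19}$$

Consider a window above $d_c$. By the variational principle, the increase of $\lambda$ across it is at most the left side of (19) for the initial Fiedler vector. It is at least the same expression for the final one. Across part of a window, starting at or above $d_c$, the increase lies between zero and (19).

Summing over the windows between $d$ and $d'$ proves (2) with relative error $O(s_1/s)+o(1)$. Since $s_1$ is arbitrary, (2) follows. The proof also shows that Theorem 1 holds simultaneously for all one-node deletions, each with its own connectivity threshold. ∎

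## Appendix E: Proof of Theorem 2

We reduce the eigenvalue problem to a $q\times q$ matrix. We then show that this matrix is a sum of independent terms, up to an error of variance $o(1/N)$.

*Step 1: reduction.* Choose $\theta_N\to0$ such that $|\Lambda-\mu|<\theta_N$ for all regular configurations. For $|z-\mu|\le\theta_N$ and $a\in\mathbb R^q$, define
$$J_{z,a}(u)=\mathcal E(u)-z\|u\|^2+2\mu\langle u,1\rangle^2+2\mu\sum_{b=1}^q\big(\langle u,\varphi_b\rangle-a_b\big)^2.$$
Expand the continuum version, with $z=\mu$, in Neumann eigenfunctions. It is nonnegative and vanishes at $a\cdot\varphi$, and for $a=0$ it is coercive. By Lemma 3 and an argument by contradiction,
$$J_{z,0}(u)\ge c\big(\mathcal E(u)+\|u\|^2\big)$$
for large $N$. Thus $J_{z,a}$ has a unique minimizer $u_a$, which is linear in $a$. Its minimum equals $a^TH_za$ for a symmetric matrix $H_z$.

Let $|a|=1$. Coercivity bounds $\mathcal E(u_a)+\|u_a\|^2$. Lemma 3 gives $J_{z,a}(a\cdot\varphi)\to0$ and $\liminf J_{z,a}(u_a)\ge0$. The difference between these two values is $J_{z,0}(u_a-a\cdot\varphi)$. Hence $H_z\to0$, and $u_a-a\cdot\varphi$ tends to zero in energy and in norm. The Euler–Lagrange equation has the form required in Lemma 4, so Lemma 5 applies to $u_a$.

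At $z=\Lambda$, the functional $J_{z,a}$ is nonnegative for every $a$. It vanishes at a normalized Fiedler vector when $a=\hat a$. So $H_\Lambda$ is positive semidefinite and $H_\Lambda\hat a=0$. Since $\partial_z(a^TH_za)=-\|u_a\|^2$,
$$H_z=H_\Lambda+(\Lambda-z)(I+o(1)). \tag{20}$$

Set $H_z=0$ on configurations that are not regular. Regularity is invariant under the reflections of $\Omega$ and the permutations of its longest sides. Therefore $\mathbb EH_z=h(z)I$ for a continuous function $h$.

Enlarge $\theta_N$, keeping $\theta_N\to0$, so that $|\Lambda-\mu|+\|H_\Lambda\|=o(\theta_N)$ uniformly. By (20), $h$ has opposite signs at $\mu\pm\theta_N$. Choose a zero $z_N$ between these points, and put
$$m_N(d)=\kappa z_N,\qquad H=H_{z_N}.$$

*Step 2: the effect of one node.* Fix a unit vector $a$, and let
$$\psi=2|\nabla(a\cdot\varphi)|^2-\mu(a\cdot\varphi)^2.$$
Primes refer to the configuration without node 1. Suppose that both configurations are regular. Then $V'\subset V$. If $X_1\notin\Theta'$, we have $V\setminus V'=\{1\}$. Otherwise $V\setminus V'$ consists of at most $Cd$ nodes within $Cr$ of $X_1$, because every other component of the reduced graph lies in a single hole.

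For a function $v$ on $V$, let
$$\Delta(v)=J_{z_N,a}(v)-J'_{z_N,a}(v|_{V'}).$$
Extend $u'_a$ to $V$ by giving $u'_a-a\cdot\varphi$, on $V\setminus V'$, its value at the node of $V'$ nearest to $X_1$. By minimality,
$$\Delta(u_a)\le a^T(H-H')a\le\Delta(u'_a).$$
By Lemma 5, both functions have the form $v=a\cdot\varphi+y$ with $\max|y|=o(1)$. Near $X_1$, they satisfy $|y_i-y_j|\le r\bar\omega$, where $\bar\omega=\omega(X_1)+\omega'(X_1)$.

Suppose $X_1\notin\Theta'$. By (10), the edges at node 1 contribute to $N\Delta(v)$ the amount
$$\frac1\kappa\sum_{j\sim1}(v_1-v_j)^2=2|\nabla(a\cdot\varphi)(X_1)|^2+O\big(\delta'(X_1)+r+\bar\omega+\bar\omega^2\big).$$
The mass term contributes $-\mu(a\cdot\varphi(X_1))^2+o(1)$. The penalty terms contribute $o(1)$, since their arguments are $o(1)$ and change by $O(1/N)$.

If $X_1\in\Theta'$, at most $Cd$ nodes and $Cd^2$ edges are involved. Then $N|\Delta(v)|\le Cd(1+\bar\omega)^2$, while $\delta'(X_1)\ge d^2$. In both cases,
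$$\big|Na^T(H-H')a-\psi(X_1)\big|\le C\big(\delta'(X_1)+\bar\omega\big)(1+\bar\omega)^2+o(1). \tag{21}$$

On the event of regularity, all moments of $\delta'(X_1)$ and $\omega'(X_1)$ tend to zero, because $X_1$ is uniform and independent of the reduced configuration. The same holds for $\omega(X_1)$, by exchangeability and the bound $N^{-1}\sum_i\omega(X_i)^p\le C_0\|\omega\|_p^p$.

Off this event, whose complement has probability $O(N^{-5})$, the left side of (21) is $O(N)$. Hence the left side of (21) tends to zero in mean square.

*Step 3: linearization.* Apply Fact 1 to
$$W=a^THa-\frac1N\sum_i\psi(X_i),$$
with $W_i$ the same expression after deleting node $i$. Step 2 gives $\operatorname{Var}W=o(1/N)$.

We have $\mathbb EH=0$. The identity $4\sin^2t-2\cos^2t=1-3\cos2t$ gives
$$\frac1{\sqrt N}\sum_i\big(\psi(X_i)-\mathbb E\psi(X_i)\big)=\mu\,a^TZ_Na.$$
By polarization, $\sqrt NH=\mu Z_N+o_P(1)$. By (20), $\lambda_{\min}(H)=(1+o(1))(\Lambda-z_N)$. This proves (3).

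Equation (20) also gives $H\hat a=(\Lambda-z_N)(\hat a+o(1))$, so
$$Z_N\hat a=\lambda_{\min}(Z_N)\hat a+o_P(1).$$
The limit $Z$ has simple eigenvalues almost surely. Hence $\hat a=\pm a_N+o_P(1)$, and (4) follows from (13) and Lemma 5. ∎

## Appendix F: Proof of Theorem 3

*Part (i).* Take $c_0=1/2$ and $\bar d_N=(N\max\{M,\log N\})^{1/2}$. By Fact 3 and (1),
$$\bar\lambda(d)=(1+o_P(1))\frac{\pi d^2}{8N}e^{-\beta d}$$
uniformly on $[d_c,\bar d_N]$. For $d\ge d_c$ and $x=d/d^\circ$, we have
$$\frac{d^2e^{-\beta d}}{(d^\circ)^2e^{-\beta d^\circ}}\le x^2e^{-2(x-1)}. \tag{22}$$
The right side has its unique maximum at $x=1$.

For $d>\bar d_N$, (R1) bounds the number of edges by $CNd$. Testing with a centered coordinate function gives $\lambda(d)\le Cd^2/N$. Since $\bar d_N/d^\circ\to\infty$ in probability, (22) shows that these degrees are negligible. This proves (i), and also (ii) for $\rho>1$.

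*Part (ii), for $\rho\le1$.* Fix $\alpha>0$ and $s\in(0,1)$. Let $\mathcal A_s$ be the event that $d_c$ maximizes $\bar\lambda$ on $[d_c,d_c+s]$. Global optimality of $d_c$ implies $\mathcal A_s$.

If $\rho<1$, the converse holds outside an event of vanishing probability. Indeed, for $d_c+s\le t\le\bar d_N$, (2) gives
$$\log\frac{\bar\lambda(t)}{\bar\lambda(d_c)}\le\beta\big(\rho-1+o(1)\big)(t-d_c)<0.$$
It therefore suffices to show that $\mathbb P(\mathcal A_s)$ approaches $1-\rho$ as $N\to\infty$ and then $s\to0$. We find the proportion of favorable starting points, and then average over the position of the last isolated node.

*Step 1: attaching a leaf.* Let $X'=(X_1,\dots,X_{N-1})$ have connectivity threshold $d_c'$ and algebraic connectivity $\lambda'(t)$ at degree $t\ge d_c'$. Let $\lambda^{(j)}(t)$ be the algebraic connectivity after a leaf is attached to node $j$. Put
$$\gamma_j(t)=\log\lambda^{(j)}(t)-\beta t.$$
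This function depends only on $X'$ and $j$. It is right-continuous, has finitely many upward jumps, and has slope $-\beta$ between them.

Copying the value at $j$ to the leaf shows that $\lambda^{(j)}\le\lambda'$. Conversely, take a Fiedler vector of the larger graph with unit Euclidean norm, and let $\zeta$ be its value at the leaf. Restricting it gives $(1-2\zeta^2)\lambda'\le\lambda^{(j)}$.

If $X'$ is regular and $t=O(\log N)$, the graph has diameter at most $C\sqrt N$. Cauchy–Schwarz along a path from the leaf to a node of opposite sign gives $\zeta^2\le C\sqrt N\lambda^{(j)}$. By (1), it follows that $\lambda^{(j)}=\lambda'(1+O(N^{-1/3}))$.

Call $X'$ *good* if
$$\big|\gamma_j(t')-\gamma_j(t)+\beta(1-\rho)(t'-t)\big|\le\beta\theta_N' \tag{23}$$
for all $j$ and all $t,t'\ge d'_c$ in $[\log N-\alpha,\log N+\alpha+1]$. We have $2/\log N=\beta(\rho+o(1))$. Apply (2) for arbitrarily small fixed widths, and use monotonicity for shorter increments. By the last sentence of Appendix D, there is $\theta_N'\to0$ for which all one-node deletions are good with probability tending to one.

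*Step 2: the proportion of favorable points.* Let $S_j$ be the set of $t\ge d_c'$ that maximize $\gamma_j$ on $[t,t+s]$. We claim that, uniformly over good $X'$, nodes $j$ and intervals $I\subset[\log N-\alpha,\log N+\alpha]\cap[d'_c,\infty)$,
$$|I\cap S_j|=(1-\rho)|I|+o(1). \tag{24}$$

For $t_0\le t_1\le t_2$ in the range of (23), let $m(t)=\max_{[t,t_2]}\gamma_j$. Since all jumps are upward, $m$ is continuous. Apart from finitely many points, it has slope $-\beta$ where $m=\gamma_j$ and slope zero elsewhere. Therefore
$$\big|\{t\in[t_0,t_1]:m(t)=\gamma_j(t)\}\big|=\frac{m(t_0)-m(t_1)}\beta=(1-\rho)(t_1-t_0)+o(1),$$
where the last equality uses (23) and $\rho\le1$.

Taking $[t_0,t_1]=I$ and $t_2=t_1+s$ gives the lower bound in (24). For the upper bound, divide $I$ into boundedly many pieces of length at most $s$, and take $t_2=t_1$ on each.

*Step 3: the last isolated node.* Let $\tau_i=\pi N\min_{j\ne i}|X_i-X_j|^2$. Let $\mathcal C_i$ be the event that $|\tau_i-\log N|\le\alpha$ and that the configuration without $i$ is good and has connectivity threshold below $\tau_i$. These events are disjoint, and $d_c=\tau_i$ on $\mathcal C_i$.

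All distances are distinct almost surely. So, by Fact 3, the edge that connects the graph attaches a leaf, with probability tending to one. Hence
$$N\,\mathbb P(\mathcal C_N)=\mathbb P\Big(\bigcup_i\mathcal C_i\Big)\ge1-\epsilon(\alpha)-o(1), \tag{25}$$
where $\epsilon(\alpha)\to0$ as $\alpha\to\infty$.

Condition on $X'$. Describe $X_N$ by its nearest node $j$, its direction $\vartheta$ from $X_j$, and $t=\tau_N$. The area element is $dt\,d\vartheta/(2\pi N)$. The Voronoi cell of $X_j$ in the square is convex. Hence, for fixed $j$ and $\vartheta$, the values of $t$ allowed by $\mathcal C_N$ form an interval $I_{j,\vartheta}$, possibly empty. Thus
$$N\,\mathbb P(\mathcal C_N,\ \tau_N\in S_j)=\mathbb E\sum_j\int_0^{2\pi}|I_{j,\vartheta}\cap S_j|\,\frac{d\vartheta}{2\pi}, \tag{26}$$
where $j$ on the left is the node nearest to $X_N$.

If $I_{j,\vartheta}$ is nonempty, the ray stays in the Voronoi cell for all $t\in[\log N-\alpha-1,\log N-\alpha]$. By Fact 3,
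$$\mathbb E\sum_j\int_0^{2\pi}\mathbf 1\{I_{j,\vartheta}\ne\emptyset\}\frac{d\vartheta}{2\pi}\le N\,\mathbb P(\tau_N\ge\log N-\alpha-1)\le Ce^\alpha.$$
So the errors in (24) sum to $o(1)$, and (26) equals $(1-\rho)N\,\mathbb P(\mathcal C_N)+o(1)$.

On $\mathcal C_N$, the event $\mathcal A_s$ coincides with $\{\tau_N\in S_j\}$ unless node $N$ acquires a second neighbor by degree $\tau_N+s$. Given $X_N$ and its nearest node, with $\tau_N\le\log N+\alpha$, this has probability at most $2s$. Summed over the $N$ nodes, these exceptions have probability at most $Ce^\alpha s$. With (25), we conclude that
$$\limsup_{N\to\infty}\big|\mathbb P(\mathcal A_s)-(1-\rho)\big|\le Ce^\alpha s+\epsilon(\alpha).$$
Let $s\to0$ and then $\alpha\to\infty$. This proves (6). ∎
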